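# When Local Updates Drive the Loss Up: Sharp Stepsize Thresholds for FL without Bounded Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent guarantees for private Federated Learning (FL), such as those for Fed-α-NormEC, assume only that the losses are smooth and bounded below. They hold over a limited horizon, because their proofs allow client drift to multiply the loss by a small factor in every round. We ask whether this growth really occurs, and how fast.

We show that it occurs, at a rate set by the order in which clients visit their data. With $L$-smooth losses and local stepsizes $\gamma_k$, the worst-case loss of federated averaging grows like $\exp(\Theta(\sum_k (L\gamma_k)^q))$. The exponent is $q=2$ for sampling with replacement, $q=3$ for cyclic passes, $q=4$ for random reshuffling, and $q=5$ for full-gradient local steps. For slowly varying non-increasing schedules, $\sum_k\gamma_k^q<\infty$ is therefore necessary and sufficient for the loss to stay bounded on every problem. This improves the known condition $\sum_k\gamma_k^3<\infty$ even for reshuffling on one machine. We also bound the loss of the model released by Fed-α-NormEC for every horizon, with a drift term that is tight.

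## 1 Introduction

Federated Learning (McMahan et al., 2017) trains one model on data held by many clients. To save communication, each client takes several local steps before the server averages the results. When the clients' data differ, this average no longer follows the gradient of the global objective. The discrepancy is called client drift (Karimireddy et al., 2020). Most analyses control it by assuming bounded gradients or bounded heterogeneity.

Shulgin et al. (2025b) dispense with both assumptions for their differentially private method Fed-α-NormEC. They require only smooth losses that are bounded below, and they measure heterogeneity by $\Delta^{\inf}$, the gap between the infimum of the average loss and the average of the clients' infima. They treat local gradient descent (GD) and local incremental gradient (IG) steps, and leave random reshuffling open.

Their theorems restrict the horizon. With server step length $\eta$ and $K+1$ rounds, they require $\eta(K+1)\le \Delta^{\inf}/(2\sqrt{2L})$. The restriction comes from a feedback loop in the proof: a larger loss permits larger client gradients, which permit more drift, which may raise the loss further. The estimate of this loop is the same for GD and IG. When $\Delta^{\inf}=0$, the drift term in the GD bound disappears, but the model is then not allowed to move.

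This raises a basic question. *Can local updates really drive the loss upward forever? If so, how fast, and does the local update rule matter?*

### 1.1 Contributions

**• The exact growth exponent of the standard local rules.** The worst-case loss grows like $\exp(\Theta(\sum_k(L\gamma_k)^q))$, with $q$ as follows (Theorems 1–3).

| Local update rule | Exponent from the standard analysis | Exact exponent $q$ |
|---|---|---|
| Sampling with replacement (SGD) | 2 | **2** |
| Cyclic pass (IG) | 3 | **3** |
| Random reshuffling (RR) | 3 | **4** |
| Two or more full-gradient steps (GD) | 3 | **5** |
| Forward pass, then backward pass (FB) | 3 | **5** |

**• A potential for local training.** The average of a local pass and its reverse is a gradient field up to a second-order error (Lemma 1). This needs only Lipschitz gradients, and it yields the exponents 4 and 5.

**• Divergence when $\Delta^{\inf}=0$.** For every sufficiently small constant stepsize, local GD diverges exponentially on a one-dimensional problem whose clients share a minimizer and whose global objective is a strongly convex quadratic.

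**• A separation between reshuffling and a fixed order.** With $\gamma_k\propto k^{-1/3}$ and any proportionality constant, RR and GD attain the rate $\mathcal O(k^{-2/3})$ in squared gradient norm. IG can lose a polynomial factor or diverge (Corollary 2).

**• A bound for Fed-α-NormEC at every horizon.** Over a path of length $D$, drift adds $\Theta(\gamma^4L^5D^2)$ to the worst-case loss with local GD, and $\Theta(\gamma^2L^3D^2)$ with local IG (Theorem 4).

## 2 Related Works

**Private FL without bounded heterogeneity.** Clip21 (Khirirat et al., 2023), Clip21-SGD2M (Islamov et al., 2025) and α-NormEC (Shulgin et al., 2025a) use the EF21 mechanism (Richtárik et al., 2021) to remove the bias of clipping or normalization. Fed-α-NormEC applies the same mechanism to local updates. It tracks their average faithfully, and so it inherits their drift.

**Losses bounded below.** Bounding gradients by function values leads to a growth factor $1+\mathcal O(\gamma^2)$ per step for SGD (Khaled and Richtárik, 2023) and $1+\mathcal O(\gamma^3)$ per epoch for shuffling methods (Mishchenko et al., 2020). Li et al. (2023) prove convergence of reshuffling under $\sum_k\gamma_k^3<\infty$. To our knowledge, this is the weakest summability condition known under these assumptions. Federated analyses of this type include Malinovsky et al. (2023), Huang et al. (2024) and Wang et al. (2026). Nguyen et al. (2021) analyze the schedule $k^{-1/3}$ under an additional variance bound. Much slower decay is allowed if the iterates are assumed bounded (Benaïm, 1999). We make no such assumption.

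**Modified objectives and symmetric orders.** Taylor expansion shows that an averaged epoch follows a modified loss to leading order (Nichol et al., 2018; Smith et al., 2021). Pairing an order with its reverse goes back to Strang (1968), and appears in Smith et al. (2021) and in the FlipFlop scheme of Rajput et al. (2022). Mishchenko et al. (2023) view inner gradient steps as inexact gradients of a Moreau envelope. Lemma 1 builds on these ideas. It replaces the expansion by an implicit construction that handles distinct components and needs no higher derivatives.

**Non-conservative dynamics.** Charles and Rush (2022) show that the averaged local update need not be a gradient field. We determine how fast this defect can raise the loss. Our examples adapt the ratchet mechanisms of statistical physics (Reimann, 2002).

## 3 Preliminaries

**Notations.** We write $[1,n]=\{1,\dots,n\}$ for index sets and $\|\cdot\|$ for the Euclidean norm. The letters $c,C$ denote positive constants that may change between lines. A function is $L$-smooth if its gradient is $L$-Lipschitz.

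**Federated optimization problem.** There are $M$ clients with $N$ losses each, and the objective is
$$
f(x)=\frac1M\sum_{i=1}^M f_i(x),\qquad f_i(x)=\frac1N\sum_{j=1}^N f_{i,j}(x),\qquad x\in\mathbb R^d .
$$

**Assumption 1.** Every $f_{i,j}$ is $L$-smooth and non-negative.

Subtracting constants does not change the iterates, so this is equivalent to the assumption of Shulgin et al. (2025b). We write $\Delta^{\inf}=\inf f-\frac1M\sum_i\inf f_i$.

**Stepsizes.** A *schedule* is a positive non-increasing sequence $(\gamma_k)_{k\ge0}$. It is *regular* if $\gamma_{k+1}^{-1}-\gamma_k^{-1}\to0$. For example, $\gamma_k=\bar\gamma(k+k_0)^{-\theta}$ is regular for $0\le\theta<1$.

## 4 Local Update Rules

Given a model $x$, a local stepsize $\gamma$ and an order $(j_1,\dots,j_T)$, client $i$ sets $y_0=x$ and computes
$$
y_t=y_{t-1}-\frac{\gamma}{T}\nabla f_{i,j_t}(y_{t-1}),\qquad t\in[1,T].
$$
Its local model, its update, and the average update are
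$$
\mathcal T_i(x)=y_T,\qquad P_i(x)=\frac{x-\mathcal T_i(x)}{\gamma},\qquad P(x)=\frac1M\sum_{i=1}^M P_i(x).
$$
We consider five rules and assign an exponent $q$ to each. Random orders are drawn afresh in every round.

1. **SGD** ($q=2$): the $T$ indices are independent and uniform.
2. **IG** ($q=3$): the order is $(1,\dots,N)$.
3. **RR** ($q=4$): the order is a uniformly random permutation.
4. **GD** ($q=5$): each of the $T\ge2$ steps uses $f_i$, regarded as the client's only component.
5. **FB** ($q=5$): the order is $(1,\dots,N,N,\dots,1)$.

**Federated averaging.** Round $k$ uses the local stepsize $\gamma_k$ and sets
$$
x^{k+1}=\frac1M\sum_{i=1}^M\mathcal T_i(x^k)=x^k-\gamma_kP(x^k). \tag{1}
$$
For $M=1$, this includes the usual SGD, IG and RR methods.

**Fed-α-NormEC.** This method uses a constant $\gamma$, client memories $v_i^k$, and $\hat v^0=\frac1M\sum_i v_i^0$. For $k=0,\dots,K$ it computes
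$$
\begin{aligned}
\Delta_i^k&=\frac{P_i(x^k)-v_i^k}{\alpha+\|P_i(x^k)-v_i^k\|}, & v_i^{k+1}&=v_i^k+\beta\Delta_i^k,\\
\hat v^{k+1}&=\hat v^k+\frac{\beta}{pM}\sum_{i\in\mathcal C^k}(\Delta_i^k+z_i^k), & x^{k+1}&=x^k-\eta\frac{\hat v^{k+1}}{\|\hat v^{k+1}\|},
\end{aligned} \tag{2}
$$
with $0/0=0$. Each client joins $\mathcal C^k$ independently with probability $p$, and $z_i^k\sim\mathcal N(0,\sigma^2I_d)$ is the privacy noise. The output is $x^{K+1}$.

## 5 Convergence and Divergence Results

For a rule with exponent $q$, define
$$
S_k=\sum_{l=0}^{k-1}(L\gamma_l)^q .
$$

**Theorem 1 (Upper bound).** Let Assumption 1 hold, and run (1) with any of the five rules and any schedule.

(a) If $L\gamma_0\le1/8$, then $\mathrm E[f(x^k)]\le 3f(x^0)\exp(16S_k)$ for all $k$.

(b) If $\sum_k\gamma_k^q<\infty$, then $f(x^k)$ converges almost surely to a finite limit. If also $\sum_k\gamma_k=\infty$, then $\nabla f(x^k)\to0$ almost surely.

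**Discussion on Theorem 1.** Take $L=1$. Drift of size $\gamma\sqrt f$ can push the model up a slope of the same size, which raises the loss by about $\gamma^3f$ per round. This is the standard estimate.

If the law of the order is invariant under reversal, the leading part of the drift is itself a gradient. The remainder has size $\gamma^2\sqrt f$ and gains only $\gamma^5f$ per round. For the random rules, the variance of a round contributes a further $\gamma^4f$ under RR and $\gamma^2f$ under SGD.

The next two theorems show that all of these gains can be sustained forever.

### 5.1 Local GD and IG Steps

**Theorem 2 (Lower bound for deterministic rules).** There is an absolute constant $c>0$ with the following property. Fix the rule IG, FB, or GD with any $T\ge2$. For every $L>0$ and every schedule with $L\gamma_0\le c$ and $\sum_k\gamma_k^q=\infty$, there are a problem on $\mathbb R$ satisfying Assumption 1 and a point $x^0\ne0$ such that (1) obeys
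$$
f(x^k)\ge \tfrac12 f(x^0)\exp(cS_k)\qquad\text{for all }k.
$$
All the losses vanish at $0$, so $\Delta^{\inf}=0$. The objective $f$ is coercive, and $0$ is its only stationary point.

If $\gamma_k\equiv\gamma$, then $f(x)=\frac\mu2x^2$ with $\mu\ge cL(L\gamma)^{q-1}$, and $P(x)\le-\mu x$ for every $x>0$.

**Discussion on Theorem 2.** In the constant-stepsize example, every round moves the model away from a minimizer on which all clients agree. The individual losses are non-convex. The GD example has seven clients, and the IG example has one client with three losses.

### 5.2 Extension to Random Orders

**Theorem 3 (Lower bound for random rules).** Fix the rule RR, or SGD with any $T\ge1$. There is a constant $c>0$, absolute for RR and depending only on $T$ for SGD, with the following property. For every $L>0$ and every regular schedule with $L\gamma_0\le c$ and $\sum_k\gamma_k^q=\infty$, there is a problem on $\mathbb R^3$ with $M=1$ and $N=3$ that satisfies Assumption 1, on which (1) started at $0$ obeys
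$$
\Pr\Big(\liminf_{k\to\infty}\frac{\log f(x^k)}{S_k}\ge c\Big)\ge\frac12 .
$$

Together, the three theorems identify the safe schedules.

**Corollary 1 (Exact summability condition).** Fix a rule and a schedule, assumed regular if the rule is random. The loss of (1) is almost surely bounded for all smooth non-negative losses and all starting points if and only if $\sum_k\gamma_k^q<\infty$.

**Corollary 2 (Polynomial schedules).** Let $\gamma_k=\bar\gamma(k+k_0)^{-\theta}$ with $\bar\gamma>0$, $k_0\ge1$ and $0\le\theta\le1$.

(a) If $\theta>1/q$, then on every problem satisfying Assumption 1, almost surely $f(x^k)$ converges and $\nabla f(x^k)\to0$.

(b) If $\theta\le1/q$, then on some such problem $f(x^k)\to\infty$ with probability at least $1/2$. If $\theta<1/q$, then $\nabla f(x^k)$ is also unbounded on that event.

(c) Let $\theta=1/3$. For RR, GD and FB, on every such problem and for every $\bar\gamma$,
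$$
\frac1K\sum_{k=K}^{2K-1}\mathrm E\|\nabla f(x^k)\|^2=\mathcal O(K^{-2/3}).
$$
For IG, whenever $L\gamma_0\le c$, some problem satisfying Assumption 1 has $\|\nabla f(x^k)\|^2=\Omega\big(k^{-2/3+c(L\bar\gamma)^3}\big)$.

**Discussion on Corollary 2.** With $\gamma_k=(k+1)^{-0.3}$, reshuffling approaches stationarity on every problem, while a fixed order can send both the loss and the gradient to infinity. Following each forward pass by a backward pass removes this failure without using randomness. The constants hidden in part (c) depend on the problem and the schedule.

### 5.3 Partial Participation and Private Setting

**Theorem 4 (Loss of the released model).** Let Assumption 1 hold, and run (2) with the rule IG, GD or FB. Suppose that
$$
L\gamma\le\frac18,\qquad \beta\le\alpha,\qquad \max_i\|P_i(x^0)-v_i^0\|\le R,\qquad \eta\le\frac{\beta R}{2L(\alpha+R)}.
$$
Put $D=\eta(K+1)$ and $\nu^2=\beta^2(K+1)(1-p+d\sigma^2)/(pM)$. Then, for every $K$,
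$$
\mathrm E[f(x^{K+1})]\le 3f(x^0)+2D(R+\nu+L\eta)+32L(L\gamma)^{q-1}D^2 .
$$
Conversely, let $L\gamma\le c$ and take the constant-stepsize problem of Theorem 2 with $x^0>(R+2\nu)/\mu$. With probability at least $3/4$, every step increases the gradient norm and
$$
f(x^{K+1})\ge \tfrac c2L(L\gamma)^{q-1}D^2 .
$$

**Discussion on Theorem 4.** The upper bound places no limit on $D$ and covers $\Delta^{\inf}=0$. Its drift term is smaller for GD than for IG by a factor $(L\gamma)^2$, and the converse shows that both orders are correct.

The converse also holds without noise, when $p=1$ and $\sigma=0$. In that case $\min_k\|\nabla f(x^k)\|=\mu x^0$ for every $K$, although $\Delta^{\inf}=0$. A stationarity bound whose drift term depends on the data only through $L$ and $\Delta^{\inf}$ therefore cannot hold for all horizons.

## 6 Conclusion

When the losses are only smooth and bounded below, local updates can raise the loss without limit. We determined the worst-case exponent of this growth for five local rules, and derived exact stepsize conditions and a tight drift term for Fed-α-NormEC. These are worst-case results, and we do not claim that the growth is typical in training. We have not optimized the constants or their dependence on $N$, and the lower bounds for random rules are proved only for regular schedules.

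## A Useful Lemmas

Multiplying all losses by a constant and dividing the local stepsizes by it leaves the iterates of (1) unchanged. We therefore take $L=1$ in the upper bounds. In the lower bounds, it suffices to build losses whose smoothness is bounded by an absolute constant. We use the standard inequality $\|\nabla h\|^2\le2h$ for non-negative $1$-smooth $h$.

The first lemma is the main tool for the upper bounds.

**Lemma 1 (A pass and its reverse).** Let $h_1,\dots,h_T$ be non-negative and $1$-smooth, with mean $H$. Let $P^{\to}$ and $P^{\leftarrow}$ be the updates of the passes that visit them in increasing and decreasing order, with local stepsize $\gamma$. There are differentiable functions $\Psi_\gamma$, for $0\le\gamma\le1/8$, with the following properties.

1. $\Psi_0=H$ and $|\Psi_\gamma-\Psi_{\gamma'}|\le2|\gamma-\gamma'|H$.
2. Both $\nabla\Psi_\gamma$ and $P^\to$ are $2$-Lipschitz, have norm at most $2\sqrt H$, and lie within $2\gamma\sqrt H$ of $\nabla H$.
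3. $\|\frac12(P^\to+P^\leftarrow)-\nabla\Psi_\gamma\|\le4\gamma^2\sqrt H$.

*Proof.* **Step 1) Couple the two passes symmetrically.** Consider arrays $g=(g_{t,\pm})_{t\in[1,T]}$ of $2T$ vectors, with inner product
$$
(g,g')=\frac1{2T}\sum_{t,\pm}\langle g_{t,\pm},g'_{t,\pm}\rangle
$$
and norm $|\cdot|$. Let $\bar g$ be the mean of the entries, so that $\|\bar g\|\le|g|$. We identify a vector $x$ with the constant array. Define
$$
(Bg)_{t,+}=\frac1T\sum_{s<t}g_{s,-},\qquad (Bg)_{t,-}=\frac1T\sum_{s>t}g_{s,+}.
$$
The operator $B$ is symmetric, with non-negative entries and row sums below $1$. Hence $\|B\|\le1$.

The function $\mathcal H(y)=\frac1{2T}\sum_{t,\pm}h_t(y_{t,\pm})$ has the $1$-Lipschitz gradient $G(y)=(\nabla h_t(y_{t,\pm}))$ in this inner product. Also $|G(x)|^2\le2H(x)$. By the contraction principle, the equation
$$
g=G(x-\gamma Bg) \tag{3}
$$
has a unique solution. It is locally Lipschitz in $(x,\gamma)$ and $(1-\gamma)^{-1}$-Lipschitz in $x$. Since $|g-G(x)|\le\gamma|g|$, we have
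$$
|g|\le\tfrac87\sqrt{2H}\le2\sqrt H,\qquad |g-G(x)|\le2\gamma\sqrt H. \tag{4}
$$

**Step 2) Define the potential.** Set
$$
\Psi_\gamma(x)=\mathcal H(x-\gamma Bg)+\frac\gamma2(g,Bg).
$$
Along any segment in $(x,\gamma)$, this function is absolutely continuous and the chain rule holds almost everywhere. By (3) and the symmetry of $B$,
$$
\begin{aligned}
\mathrm d\Psi&=(g,\ \mathrm dx-\gamma B\,\mathrm dg-Bg\,\mathrm d\gamma)+\gamma(g,B\,\mathrm dg)+\tfrac12(g,Bg)\,\mathrm d\gamma\\
&=\langle\bar g,\mathrm dx\rangle-\tfrac12(g,Bg)\,\mathrm d\gamma .
\end{aligned}
$$
The coefficients are continuous. Thus $\nabla\Psi_\gamma=\bar g$ and $|\partial_\gamma\Psi_\gamma|\le2H$. Together with (4), this proves statement 1 and the claims on $\nabla\Psi_\gamma$ in statement 2.

**Step 3) Compare with the actual passes.** Let $u_{t,+}$ and $u_{t,-}$ be the gradients of $h_t$ computed in the increasing and decreasing pass. Let $\tilde u$ be $u$ with the labels $+$ and $-$ exchanged. Then
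$$
u=G(x-\gamma B\tilde u),\qquad \bar u=\tfrac12(P^\to+P^\leftarrow).
$$
The two halves of this equation decouple, and each involves a triangular matrix of norm at most $1$. The Lipschitz bound and (4) therefore hold for each half in its own root-mean-square norm, and hence for $u$. This proves the claims on $P^\to$.

Exchanging the labels preserves the norm and fixes $G(x)$. Therefore
$$
|u-g|\le\gamma|\tilde u-g|\le\gamma\big(|u-G(x)|+|G(x)-g|\big)\le4\gamma^2\sqrt H ,
$$
which proves statement 3. ∎

Next, we average these potentials to obtain a descent inequality.

**Lemma 2 (One round).** For each rule there are $2$-smooth functions $\Phi_\gamma$, for $0\le\gamma\le1/8$, such that
$$
\Phi_0=f,\qquad |\Phi_\gamma-\Phi_{\gamma'}|\le2|\gamma-\gamma'|f,\qquad \|\nabla\Phi_\gamma-\nabla f\|\le2\gamma\sqrt f . \tag{5}
$$
In particular, $\frac34f\le\Phi_\gamma\le\frac54f$. With $m=1$ for IG and $m=2$ for the other rules,
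$$
\|\mathrm E[P]-\nabla\Phi_\gamma\|\le4\gamma^m\sqrt f. \tag{6}
$$
Moreover,
$$
\mathrm E[\Phi_\gamma(x-\gamma P(x))]\le(1+16\gamma^q)\Phi_\gamma(x)-\frac\gamma2\|\nabla\Phi_\gamma(x)\|^2. \tag{7}
$$

*Proof.* Apply Lemma 1 to $h_t=f_{i,j_t}$, and let $\Phi_\gamma$ be the average of $\Psi_\gamma$ over clients and orders. The same average of $H$ is $f$, so Jensen's inequality gives (5).

For every rule except IG, the law of the order is invariant under reversal, and statement 3 gives (6). For IG, (6) follows from statement 2 and the triangle inequality.

For every rule except SGD we have $H=f_i$ for each order, so
$$
\|P-\nabla f\|\le2\gamma\sqrt f\quad\text{surely}. \tag{8}
$$
For SGD, statement 2 gives $\|\mathrm E[P]-\nabla f\|\le2\gamma\sqrt f$ and $\mathrm E\|P\|^2\le4f$. Thus the variance $V=\mathrm E\|P-\mathrm E[P]\|^2$ is zero for the deterministic rules, at most $4\gamma^2f$ for RR, and at most $4f$ for SGD.

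By $2$-smoothness and $\gamma\le1/2$,
$$
\begin{aligned}
\mathrm E[\Phi_\gamma(x-\gamma P)]
&\le\Phi_\gamma-\gamma\langle\nabla\Phi_\gamma,\mathrm E[P]\rangle+\gamma^2\|\mathrm E[P]\|^2+\gamma^2V\\
&\le\Phi_\gamma-\frac\gamma2\|\nabla\Phi_\gamma\|^2+\frac\gamma2\|\mathrm E[P]-\nabla\Phi_\gamma\|^2+\gamma^2V .
\end{aligned}
$$
For each rule, the last two terms sum to at most $12\gamma^qf\le16\gamma^q\Phi_\gamma$. ∎

Finally, we record a standard fact about regular schedules.

**Lemma 3.** Let the schedule be regular, with $\gamma_0\le1$ and $\sum_k\gamma_k=\infty$, and let $a>0$. If $d_k\ge0$ and $d_{k+1}\le(1-\gamma_k)d_k+C\gamma_k^{1+a}$ for all large $k$, then $d_k\le5C\gamma_k^a$ for all large $k$.

*Proof.* Regularity gives $\gamma_k/\gamma_{k+1}=1+o(\gamma_k)$. Hence $e_k=d_k/\gamma_k^a$ eventually satisfies $e_{k+1}\le(1-\gamma_k/2)e_k+2C\gamma_k$. It follows that $\limsup_k e_k\le4C$. ∎

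## B Proof of Theorem 1

**Step 1) Bound the loss.** Suppose that $\gamma_0\le1/8$. Put
$$
V_k=\Phi_{\gamma_k}(x^k),\qquad a_k=16\gamma_k^q+3(\gamma_k-\gamma_{k+1}).
$$
By (5), $\Phi_{\gamma_{k+1}}\le(1+3(\gamma_k-\gamma_{k+1}))\Phi_{\gamma_k}$. Combining this with (7) gives
$$
\mathrm E[V_{k+1}\mid x^0,\dots,x^k]\le e^{a_k}V_k-\frac{\gamma_k}2\|\nabla\Phi_{\gamma_k}(x^k)\|^2. \tag{9}
$$
Hence $\mathrm E[f(x^k)]\le\frac43\cdot\frac54\,e^{3/8}f(x^0)e^{16S_k}$, which proves (a).

**Step 2) Prove convergence of the loss.** Let $\sum_k\gamma_k^q<\infty$. Then $\gamma_k\to0$. Each $x^k$ takes finitely many values, so we may discard finitely many rounds and assume $\gamma_0\le1/8$.

Now $\sum_ka_k<\infty$, and $V_k\exp(-\sum_{l<k}a_l)$ is a non-negative supermartingale. Thus $V_k$ converges almost surely, and by (5) so does $f(x^k)$. Taking expectations in (9) and summing also gives
$$
\sup_k\mathrm E[f(x^k)]<\infty,\qquad \sum_k\gamma_k\,\mathrm E\|\nabla\Phi_{\gamma_k}(x^k)\|^2<\infty. \tag{10}
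$$

**Step 3) Prove convergence of the gradient.** This step is classical (compare Bertsekas and Tsitsiklis, 2000). For SGD, let $\xi_k$ be $P(x^k)$ minus its conditional mean. For the other rules, let $\xi_k=0$. By (8) and the bounds following it, $P(x^k)-\xi_k-\nabla f(x^k)\to0$ almost surely.

For SGD, (10) gives $\sum_k\gamma_k^2\mathrm E\|\xi_k\|^2<\infty$. So $\sum_k\gamma_k\xi_k$ converges almost surely for every rule. Define $y^k=x^k-\sum_{l\ge k}\gamma_l\xi_l$. Then $y^k-x^k\to0$. The gradients along both sequences are bounded, because $\|\nabla f\|^2\le2f$. Consequently $f(y^k)$ converges and
$$
y^{k+1}=y^k-\gamma_k\big(\nabla f(y^k)+o(1)\big).
$$

Fix a sample path, and let $C$ satisfy $\|y^{k+1}-y^k\|\le C\gamma_k$ for all $k$. Suppose that $\|\nabla f(y^k)\|\ge2\varepsilon$ for arbitrarily large $k$. Since $\sum_k\gamma_k=\infty$, each such late $k$ starts a run of rounds with total stepsize at least $\varepsilon/(2C)$, during which the gradient norm stays at least $\varepsilon$. By smoothness, round $l$ of the run lowers $f$ by at least $\gamma_l\varepsilon^2/2$. This contradicts the convergence of $f(y^k)$. ∎

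## C Proof of Theorem 2

The rule FB with $N=1$ is GD with $T=2$, so it suffices to treat IG and GD. Let $m=(q-1)/2$. Throughout, $\gamma_0$ is below a small absolute constant.

**Step 1) Find periodic losses that move the model on a flat objective.** We choose periodic profiles $h_{i,j}(\vartheta)$ whose average is identically zero. Let $P^0(\vartheta)$ be their average update.

For IG, take $M=1$, $N=3$ and $h_j(\vartheta)=\cos(\vartheta-2\pi j/3)$. Taylor expansion gives
$$
P^0=-\frac\gamma9\sum_{s<t}h_t''h_s'+\mathcal O(\gamma^2),
$$
where
$$
h_t''h_s'=\tfrac12\sin\big(2\vartheta-\tfrac{2\pi(s+t)}3\big)+\tfrac12\sin\tfrac{2\pi(t-s)}3 .
$$
Over the three pairs $s<t$, the first terms cancel and the second terms sum to $\sqrt3/4$. Hence $P^0=-\frac{\sqrt3}{36}\gamma+\mathcal O(\gamma^2)$.

For GD, take $M=7$, $N=1$ and $h_i(\vartheta)=h(\vartheta+2\pi i/7)$, where $h(\vartheta)=\sin\vartheta+\frac12\sin2\vartheta$. Write $u=h_i'$ and $\delta=\gamma/T$. After $t<T$ local steps, the client's gradient is
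$$
u-t\delta\,uu'+\delta^2\Big[\frac{t(t-1)}2u(u')^2+\frac{t^2}2u^2u''\Big]+\mathcal O(\gamma^3),
$$
uniformly in $t$, $T$ and $\vartheta$. The displayed terms are trigonometric polynomials of degree at most $6$. Their averages over the seven clients therefore equal their means $\langle\cdot\rangle$ over a period. These means are
$$
\langle u\rangle=\langle uu'\rangle=0,\qquad \langle u(u')^2\rangle=\tfrac34,\qquad \langle u^2u''\rangle=-2\langle u(u')^2\rangle .
$$
Averaging over $t=0,\dots,T-1$ gives
$$
P^0=-\frac{3\delta^2}{4T}\sum_{t=0}^{T-1}\frac{t(t+1)}2+\mathcal O(\gamma^3)=-\frac{\gamma^2}8\Big(1-\frac1{T^2}\Big)+\mathcal O(\gamma^3).
$$

In both cases, for small $\gamma$ and all $\vartheta$,
$$
-C\gamma^m\le P^0(\vartheta)\le-\gamma^m/25. \tag{11}
$$

**Step 2) Let the profiles grow slowly.** Let $s:\mathbb R\to(0,1]$ be non-increasing, $1$-Lipschitz, and constant near $-\infty$. Define
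$$
r(\vartheta)=\exp\int_0^\vartheta s(v)\,\mathrm dv,\qquad x(\vartheta)=\int_{-\infty}^\vartheta r(v)\,\mathrm dv .
$$
Each $x>0$ corresponds to a unique $\vartheta$, which we call its phase. Set
$$
f_{i,j}(x)=r(\vartheta)^2\big(2+h_{i,j}(\vartheta)\big)\quad\text{for }x>0,
$$
and extend evenly, with $f_{i,j}(0)=0$. These losses are non-negative, and $f=2r^2$. Dropping the indices on $h$, we have
$$
f_{i,j}'=r\big(h'+2s(2+h)\big),\qquad f_{i,j}''=h''+3sh'+2(s^2+s')(2+h)\quad\text{a.e.}
$$
The second derivative is bounded by an absolute constant, and the first tends to $0$ as $x\to0$. Thus Assumption 1 holds. Also $f'=4rs>0$ for $x>0$.

**Step 3) Analyze one round.** Let $x$ have phase $\vartheta$, and put $r=r(\vartheta)$ and $\bar s=s(\vartheta-1)$. For $|v|\le1/2$, the phase of $x+rv$ lies within $1$ of $\vartheta$ and equals $\vartheta+v+\mathcal O(\bar s)$. Therefore
$$
f_{i,j}'(x+rv)/r=h_{i,j}'(\vartheta+v)+\mathcal O(\bar s).
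$$
In the coordinate $v$, a local pass is thus the pass of Step 1 with gradient errors $\mathcal O(\bar s)$. It stays in $|v|\le C\gamma\le1/2$. The largest distance $e$ between corresponding iterates of the two passes satisfies $e\le C\gamma(e+\bar s)$. Hence
$$
P(x)/r=P^0(\vartheta)+\mathcal O(\bar s).
$$

By (11), there is an absolute $\varepsilon\in(0,1/120]$ such that $\bar s\le\varepsilon\gamma^m$ implies
$$
-C\gamma^mr\le P(x)\le-\gamma^mr/30\le-f'(x). \tag{12}
$$
In that case the round advances the phase by at least $\gamma^{m+1}/50$ and at most $C\gamma^{m+1}$.

**Step 4) Fit the construction to the schedule.** Let $\Theta_k=\frac1{50}\sum_{l<k}\gamma_l^{m+1}$, which tends to infinity. Define $s_0=\varepsilon\gamma_k^m$ on $[\Theta_k,\Theta_{k+1})$ and $s_0=\varepsilon\gamma_0^m$ on $(-\infty,0)$. Take
$$
s(\vartheta)=\int_1^2s_0(\vartheta+v)\,\mathrm dv .
$$
This function meets the conditions of Step 2, and $s_0(\vartheta+2)\le s(\vartheta)\le s_0(\vartheta+1)$.

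Start at phase $\vartheta_0=0$. If $\vartheta_k\ge\Theta_k$, then $s(\vartheta_k-1)\le\varepsilon\gamma_k^m$, and Step 3 applies. By induction,
$$
\Theta_k\le\vartheta_k\le C\Theta_k\quad\text{for all }k. \tag{13}
$$
Consequently,
$$
\log r(\vartheta_k)\ge\int_0^{\Theta_k}s_0(v)\,\mathrm dv-2\varepsilon=\frac{\varepsilon}{50}\sum_{l<k}\gamma_l^{2m+1}-2\varepsilon .
$$
Since $f=2r^2$ and $2m+1=q$, this proves the growth bound and coercivity.

For a constant schedule, $s\equiv\varepsilon\gamma^m$ and $r=sx$. Then $f=\frac\mu2x^2$ with $\mu=4\varepsilon^2\gamma^{q-1}$, and (12) holds at every $x>0$. ∎

## D Proof of Theorem 3

The random order makes one coordinate $z$ fluctuate. A second coordinate $w$ uses these fluctuations to climb a sequence of barriers, and it cannot slide back.

Put $\tau_k=\gamma_k^{(q-1)/2}$, which will be the relative size of the fluctuations. Throughout, $\gamma_0$ is sufficiently small. For SGD, constants may depend on $T$.

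**Step 1) Construct the losses.** Fix a smooth, odd, non-decreasing function $\chi$ with $\chi(u)=u$ for $|u|\le1/2$ and $\chi(u)=1$ for $u\ge2$. For $v>0$, let $X(u,v)=v^2\chi(u/v)$. Since $\chi'$ has compact support,
$$
|X|\le v^2,\qquad\|\nabla X\|\le Cv,\qquad\|\nabla^2X\|\le C. \tag{14}
$$

Let $\varepsilon\le1/56$ be a small absolute constant, fixed in Step 2. Let $\rho:\mathbb R\to(0,1]$ be non-increasing, with $\int_0^\infty\rho^2=\infty$, and suppose that $(\log\rho)'$ is $1$-Lipschitz and bounded in absolute value by $\varepsilon$. We choose $\rho$ in Step 5. No constant before that step depends on it.

For a phase $\omega\in\mathbb R$, write $\omega_+=\max(\omega,0)$ and $\psi(\omega)=\min(\omega_+,1)$. Define
$$
r(\omega)=\exp\Big(\varepsilon\int_0^\omega\psi\rho^2\Big),\qquad \ell=r\rho,\qquad w(\omega)=\int_0^\omega\ell .
$$
The map $\omega\mapsto w$ is an increasing bijection of $\mathbb R$. Let
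$$
U(\omega)=2\sin^2\omega_+-\tfrac12,\qquad \lambda=\tfrac14(1,-1,0),\qquad \lambda'=\tfrac18(1,1,-2).
$$
For $x=(a,z,w)$ and $j\in[1,3]$, set
$$
f_{1,j}(x)=\frac1{8\varepsilon}+\frac{a^2+z^2}2+\int_0^\omega\ell^2U+(2-2\cos\omega_+)X(z,\ell)+Q_j(x),
$$
where
$$
Q_j=\lambda_jX(z,r)\ \text{ for SGD},\qquad Q_j=\lambda_jX(a,r)+\lambda'_jaz\ \text{ for RR}.
$$

*Smoothness.* Differentiation in $w$ gives $|\ell_w|\le\varepsilon$ and $r_w=\varepsilon\psi\rho$, and shows that $\ell\ell_{ww}$ and $rr_{ww}$ are bounded. The first and second $w$-derivatives of $\cos\omega_+$ are $\mathcal O(\ell^{-1})$ and $\mathcal O(\ell^{-2})$. The integral term has $w$-derivative $\ell U$, whose own $w$-derivative is bounded. By (14), each $f_{1,j}$ has a locally Lipschitz gradient and a Hessian bounded almost everywhere by an absolute constant.

*Non-negativity.* For $\omega\ge0$ we have $U=\frac12-\cos2\omega$. Integration by parts, $(r^2)'\le2\varepsilon\ell^2$ and $\ell\le r$ give
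$$
\int_0^\omega\ell^2U\ge\frac14\int_0^\omega\ell^2-\ell^2\ge\frac{r^2-1}{8\varepsilon}-r^2 .
$$
The terms containing $X$ sum to at least $-5r^2$, and the quadratic form in $(a,z)$ is non-negative. For $\omega<0$ we have $r=1$, and the integral is non-negative. In both cases,
$$
f_{1,j}\ge r^2. \tag{15}
$$

**Step 2) Show that the phase cannot slide back.** By (14) and the bounds on $\ell_w$ and $r_w$,
$$
\partial_wf_{1,j}=\ell\Big[2\sin^2\omega_++2\chi(z/\ell)\sin\omega_+-\tfrac12+\mathcal O(\varepsilon)\Big]. \tag{16}
$$
Fix $\varepsilon$ so that the last term is at most $1/50$ in absolute value. For $\omega\ge0$, the bracket is then at most $-1/4$ in either of two cases:

- $|\sin\omega|\le1/10$, whatever the value of $z$;
- $|z|\ge2\ell$ and $z\sin\omega\le0$.

A local step of size $\delta=\gamma_k/T$ changes $\omega$ by at most $5\delta\le1/10$. In either case above, it increases $\omega$ by at least $\delta/5$.

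By the first case, $\lfloor\omega/\pi\rfloor$ never decreases. In particular, $\omega\ge0$ throughout. Now suppose that $z\ge2\ell$ during one run of local steps with total stepsize at least $16$, and $z\le-2\ell$ during a later such run. Since $16/5>\pi$, the second case shows that $\lfloor\omega/\pi\rfloor$ increases at least once between the start of the first run and the end of the second.

**Step 3) Compare $z/r$ with a process that does not depend on $\rho$.** Call the trajectory *on schedule* through round $k$ if $\rho(\omega)\le\tau_l$ at all local iterates of every round $l\le k$. Assume this throughout the step. Let $\zeta_k$ be the value of $z/r$ at $x^k$, and abbreviate $\gamma=\gamma_k$.

During the round, $r$ changes by a factor $1+\mathcal O(\gamma\tau_k^2)$. The term containing $X(z,\ell)$ contributes $\mathcal O(\ell)=\mathcal O(r\tau_k)$ to the $z$-derivative.

*SGD.* While $|z|\le r/2$, a local step is
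$$
z\leftarrow z-\delta\big(z+\lambda_jr+\mathcal O(r\tau_k)\big).
$$
Since $|\lambda_j|\le1/4$, it preserves $|z|\le r/2$. Summing the local steps gives
$$
\zeta_{k+1}=(1-\gamma)\zeta_k+\gamma\xi_k+\mathcal O(\gamma\tau_k),\qquad \xi_k=-\frac1T\sum_t\lambda_{j_t}.
$$

*RR.* Let $u_k$ be the value of $\|(a,z)\|/r$ at $x^k$, and suppose that $u_k\le1/4$. Then $|a|\le r/2$ during the round, and a local step is
$$
a\leftarrow a-\delta(a+\lambda_jr+\lambda'_jz),\qquad z\leftarrow z-\delta\big(z+\lambda'_ja+\mathcal O(r\tau_k)\big).
$$
After $t$ steps, $a/r$ has changed by $-\delta\sum_{s\le t}\lambda_{j_s}+\mathcal O(\gamma u_k+\gamma^2)$, and $z/r$ has changed by $\mathcal O(\gamma u_k+\gamma^2)$.

Substitute these estimates into the three steps and use $\sum_j\lambda_j=\sum_j\lambda'_j=0$. The round multiplies $a/r$ by $1-\gamma$, up to an error $\mathcal O(\gamma^2)$. For the other coordinate,
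$$
\zeta_{k+1}=(1-\gamma)\zeta_k+\gamma^2\xi_k+\mathcal O(\gamma^2u_k+\gamma\tau_k),\qquad \xi_k=\frac19\sum_{s<t}\lambda_{j_s}\lambda'_{j_t}.
$$
In particular, $u_{k+1}\le(1-\gamma_k)u_k+C\gamma_k^2$. Since $u_0=0$, we get $u_k\le C\gamma_0\le1/4$ by induction. Lemma 3 then gives $u_k=\mathcal O(\gamma_k)$ for large $k$, so the error above is eventually $\mathcal O(\gamma_k\tau_k)$.

Reversing the order changes the sign of $\xi_k$, because $\sum_j\lambda_j\lambda_j'=0$. The order $(1,2,3)$ gives $\xi_k=1/288\neq0$.

*Both rules.* The variables $\xi_k$ are i.i.d., bounded and centered, with positive variance. Define
$$
Y_0=0,\qquad Y_{k+1}=(1-\gamma_k)Y_k+\sqrt{\gamma_k}\,\tau_k\,\xi_k .
$$
Apply Lemma 3 to the deterministic recursions that dominate $u_k$ and $|\zeta_k-Y_k|$. This gives a constant $A$, and an index $k_1$ determined by the schedule alone, such that while the trajectory is on schedule,
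$$
|z/r-Y_k|\le A\tau_k\quad\text{at all local iterates of every round }k\ge k_1. \tag{17}
$$

**Step 4) Show that $Y$ makes many large excursions.** Starting at $k_1$, split the rounds into consecutive blocks $b=0,1,\dots$, each with total stepsize between $40$ and $41$. Let $\bar\tau_b$ be the value of $\tau_k$ at the start of block $b$. By regularity, enlarging $k_1$ makes the ratio of any two stepsizes in the same or adjacent blocks as close to $1$ as we wish.

Call block $b$ *good* if it contains a run of rounds with total stepsize at least $16$ on which $Y_k\ge(A+2)\bar\tau_b$, and a later such run on which $Y_k\le-(A+2)\bar\tau_b$.

Let $W_b$ be $|Y_k|/\bar\tau_b$ at the start of block $b$. Within the block, let $Y^\circ$ follow the recursion for $Y$ restarted from zero. Then $|Y-Y^\circ|\le W_b\bar\tau_b$ in the block. At its end, the initial value has been multiplied by at most $e^{-40}$. Hence
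$$
W_{b+1}\le W_b/2+G_b,
$$
where $G_b$ is twice the final value of $|Y^\circ|/\bar\tau_b$. The $G_b$ are independent and have uniformly bounded second moments. By the strong law of large numbers, the running averages of $W_b$ are almost surely eventually bounded by a constant. So, for a constant $A'$, the blocks with $W_b\le A'$ have lower density at least $1/2$ almost surely.

Measure time within a block by accumulated stepsize. As the stepsizes tend to $0$ and their ratios tend to $1$, Donsker's theorem for triangular arrays shows that $Y^\circ/\bar\tau_b$ converges weakly, on the time interval $[0,40]$, to a non-degenerate Ornstein–Uhlenbeck process started at $0$. This process has full support among continuous paths starting at $0$.

Consider the open set of paths that exceed $A+A'+2$ between times $1$ and $18$, and lie below $-(A+A'+2)$ between times $20$ and $37$. It has positive limiting probability. By the portmanteau theorem, there is a constant $\kappa>0$ such that $Y^\circ/\bar\tau_b$ lies in this set with probability at least $4\kappa$ in every block, provided $\gamma_0$ is small and $k_1$ is large.

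This event is independent of the past. Together with $W_b\le A'$, it makes the block good. By the strong law for bounded martingale differences, the good blocks have lower density at least $2\kappa$ almost surely. We can therefore choose $B_0\ge0$ so that the event
$$
\mathcal E=\{\text{for every }b,\text{ at least }\kappa b-B_0\text{ of the first }b\text{ blocks are good}\}
$$
has probability at least $1/2$. Neither $\mathcal E$ nor $B_0$ depends on $\rho$.

**Step 5) Choose $\rho$.** Put $\omega_b=\pi(\kappa b-B_0)$. Let $\Lambda$ be piecewise linear with $\Lambda(\omega_b)=\log\bar\tau_{b+1}$, and constant to the left of $\omega_0$. If $k_1$ was taken large enough in Step 4, its slopes lie in $[-\varepsilon,0]$. Define
$$
\log\rho(\omega)=\int_0^1\Lambda(\omega+v)\,\mathrm dv .
$$
Then $\Lambda-\varepsilon\le\log\rho\le\Lambda$, and the derivative conditions of Step 1 hold. Since $\gamma_k\tau_k^2=\gamma_k^q$,
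$$
\int_{\omega_b}^{\omega_{b+1}}\rho^2\ge c\,\bar\tau_b^2\ge c'\sum_{k\in\text{block }b}\gamma_k^q. \tag{18}
$$
In particular, $\int_0^\infty\rho^2=\infty$.

We claim that on $\mathcal E$ the trajectory stays on schedule, and that every good block increases $\lfloor\omega/\pi\rfloor$. Before round $k_1$ it is on schedule, because $\omega\ge0\ge\omega_0$ gives $\rho\le\bar\tau_1$.

Suppose the claim holds before block $b$. By Step 2 and the definition of $\mathcal E$, we have $\omega\ge\omega_b$ throughout block $b$. Hence $\rho\le\bar\tau_{b+1}$ there, and the trajectory stays on schedule. If the block is good, (17) gives $z\ge2\ell$ on its first run and $z\le-2\ell$ on its second. By Step 2, $\lfloor\omega/\pi\rfloor$ increases. This proves the claim.

Thus, on $\mathcal E$, we have $\omega\ge\omega_b$ in every block $b$. By (15) and (18),
$$
\log f(x^k)\ge2\varepsilon\int_0^{\omega}\psi\rho^2\ge c\sum_{l<k}\gamma_l^q-C_0,
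$$
where $C_0$ depends on the schedule but not on $k$. The sum tends to infinity, which completes the proof. ∎

## E Proofs of the Corollaries

**Corollary 1.** Sufficiency is Theorem 1(b). For necessity, choose $L\le c/\gamma_0$ and apply Theorem 2 or Theorem 3. ∎

**Corollary 2.** Part (a) follows from Theorem 1(b), and the first claim of (b) follows from Theorems 2 and 3. It remains to bound the gradients.

*Deterministic rules.* Let $\theta\le1/q$. In Appendix C, $\Theta_k$ grows like a positive power of $k$. By (13), there is an integer $C'$ with $\vartheta_k+2\le\Theta_{C'k}$ for large $k$. Hence $s(\vartheta_k)\ge\varepsilon\gamma_{C'k}^m=\Omega(\gamma_k^m)$. Since $(f')^2=8s^2f$,
$$
|f'(x^k)|^2=\Omega\big(\gamma_k^{q-1}e^{cS_k}\big).
$$
If $\theta<1/q$, the right-hand side tends to infinity. For IG with $\theta=1/3$, we have $S_k=(L\bar\gamma)^3\log k+\mathcal O(1)$, which gives the lower bound in (c).

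*Random rules.* Let $\theta<1/q$. In Appendix D, $\rho(\omega)^2$ is of order $\omega^{-e}$, where $e=\theta(q-1)/(1-\theta)<1$. Thus $\log r$ is of order $\omega^{1-e}$, and $\ell=r\rho\to\infty$. On $\mathcal E$, the phase tends to infinity and changes by at most $5\gamma_0\le1/10$ per round. Infinitely many iterates therefore satisfy $|\sin\omega|\le1/10$. At these iterates, (16) gives $\|\nabla f\|\ge\ell/4$.

*Upper bound in (c).* Take $L=1$. For $q\ge4$ and $\theta=1/3$, the bounds (10) hold. By (5),
$$
\|\nabla f\|^2\le2\|\nabla\Phi_{\gamma_k}\|^2+8\gamma_k^2f .
$$
Averaging over $K\le k<2K$ gives $\mathcal O\big((K\gamma_{2K})^{-1}+\gamma_K^2\big)=\mathcal O(K^{-2/3})$. ∎

## F Proof of Theorem 4

Dividing the losses, the memories, $\alpha$, $\beta$ and $R$ by $L$, and multiplying $\gamma$ by $L$, leaves the iterates of (2) unchanged. So take $L=1$.

**Step 1) Bound the error of the server's estimate.** This step follows Shulgin et al. (2025b). Since $\beta\le\alpha$, the map $u\mapsto u-\beta u/(\alpha+u)$ is non-negative and non-decreasing for $u\ge0$. Hence $\|P_i(x^k)-v_i^k\|\le R$ implies
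$$
\|P_i(x^k)-v_i^{k+1}\|\le R-\frac{\beta R}{\alpha+R}\le R-2\eta .
$$
By Lemma 1, $P_i$ is $2$-Lipschitz, so $\|P_i(x^{k+1})-v_i^{k+1}\|\le R$. Both bounds therefore hold for all $k$.

The difference $e^k=\hat v^k-\frac1M\sum_iv_i^k$ is a martingale started at $0$. Each increment has second moment at most $\beta^2(1-p+d\sigma^2)/(pM)$. Thus, for $k\le K$,
$$
\|\hat v^{k+1}-P(x^k)\|\le R+\|e^{k+1}\|,\qquad \mathrm E\|e^{k+1}\|^2\le\nu^2. \tag{19}
$$

**Step 2) Prove the upper bound.** By the $2$-smoothness of $\Phi_\gamma$, followed by (6) and (19),
$$
\begin{aligned}
\Phi_\gamma(x^{k+1})-\Phi_\gamma(x^k)&\le\eta\|\hat v^{k+1}-\nabla\Phi_\gamma(x^k)\|+\eta^2\\
&\le\eta\Big(R+\|e^{k+1}\|+\eta+4\gamma^m\sqrt{f(x^k)}\Big),
\end{aligned}
$$
where $2m=q-1$. Let $F=\max_{k\le K+1}\mathrm E[f(x^k)]$. Summing and applying Jensen's inequality gives
$$
\tfrac34F\le\tfrac54f(x^0)+D(R+\nu+\eta)+4\gamma^mD\sqrt F .
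$$
The last term is at most $F/4+16\gamma^{q-1}D^2$. Rearranging proves the upper bound.

**Step 3) Prove the lower bound.** By Doob's maximal inequality, $\max_{k\le K+1}|e^k|\le2\nu$ with probability at least $3/4$. On this event, if $x^k\ge x^0$, then Theorem 2 and (19) give
$$
\hat v^{k+1}\le-\mu x^0+R+2\nu<0 .
$$
Hence $x^{k+1}=x^k+\eta$. By induction, $x^{K+1}=x^0+D$, and so $f(x^{K+1})\ge\mu D^2/2$. ∎
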